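# Greedy Systems, Small Weights, and the Oracle Complexity of Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Edmonds' greedy algorithm maximizes any linear function over a polymatroid from values of the support function at $\{0,1\}$-vectors. We study how far this extends to a nonempty bounded polyhedron in $\mathbb R^n$ defined by an unknown system with coefficients in $\{0,\pm1\}$ and arbitrary real right-hand sides. Suppose that an oracle returns an optimal extreme point for integer weights of absolute value at most $N\le n$. Then the worst-case number of calls that a deterministic algorithm needs to maximize a given linear function lies between
$$2^{\lfloor (n-1)/(2N)\rfloor}\quad\text{and}\quad (2N+1)^{2n/N}\,n^{O(1)}.$$
Thus weights of size $n$ allow polynomially many calls, and weights of size $o(n/\log n)$ do not. The lower bound already holds for lexicographically optimal solutions of Fujishige's greedy systems. With polynomially bounded weights, polynomially many optimal *values* suffice. These upper bounds count oracle calls, not time. We show that polynomial time and polynomial weights, for all $\{0,\pm1\}$-systems, would approximate the shortest independent vectors problem within a factor polynomial in the input length.

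**Keywords:** Greedy system, support function, oracle complexity, centerpoint, integrally convex functions

## 1. Introduction

This paper starts from S. Fujishige's note [9] on greedy systems of linear inequalities. Over a polymatroid or a bisubmodular polyhedron, the greedy algorithm [5, 6] maximizes any linear function using $O(n)$ values of the support function, all at $\{0,\pm1\}$-vectors. Fujishige extended the greedy procedure to greedy systems. These include the $\{0,\pm1\}$-systems describing bounded subdifferentials of integrally convex functions [7, 13]. Two things are lost in the extension: the procedure finds only lexicographically optimal solutions, and one step may consult exponentially many inequalities.

We ask whether the principle behind the greedy algorithm survives: *do a few optimizations with small weights determine an optimal solution for arbitrary weights?* We show that they do for every bounded $\{0,\pm1\}$-system, greedy or not, if "small" means at most $n$. We also determine the trade-off between the size of the weights and the number of optimizations, up to a logarithmic factor in the exponent and a polynomial factor (Theorems 3.4 and 4.1). No bound depends on the right-hand sides, so extreme points may be arbitrarily close to each other. The results extend to systems with larger integer coefficients.

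The standard tool for reducing weights is due to Frank and Tardos [8]; see [12] for later work. It replaces the weight vector by a single equivalent one, whose entries are in general exponential in $n$. Straszak and Vishnoi [15] used small facet coefficients of lattice polytopes to bound the dual solutions of maximum entropy programs. The methods of Grötschel, Lovász and Schrijver [10], Jiang [11], and Dadush, Végh and Zambelli [4] find exact optima with a separation oracle, but they query it at points of high precision. Basu and Oertel [2] studied centerpoints, including integral ones, whose depth can be exponentially small. Our main tool, Lemma 3.1, shows how depth improves when small denominators are allowed. We also borrow ideas from Tardos [16] (an approximate optimum shows that some inequalities are not tight), Clarkson [3] (a distribution on inequalities guides the search for an optimal basis), and Nemirovski and Yudin [14] (cuts from function values).

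Section 2 fixes notation. Sections 3 and 4 prove the upper and lower bounds. Section 5 shows that values of the support function suffice, and applies this to subdifferentials. Section 6 concerns running time, and Section 7 lists what remains open.

## 2. Definitions and Preliminaries

### 2.1. Small coefficients and greedy systems

Let $V=\{1,\dots,n\}$ with $n\ge2$, and let $e_v$ $(v\in V)$ be the unit vectors. Fix an integer $\Delta\ge1$ and put
$$A=\{a\in\mathbb Z^V\mid \|a\|_\infty\le\Delta\}.$$
For a nonempty bounded polyhedron $P\subset\mathbb R^V$ let $h(z)=\max\{\langle z,x\rangle\mid x\in P\}$ be its support function. We call $P$ a *$\Delta$-polytope* if for some $Q\subseteq A$ it is the solution set of
$$\langle a,x\rangle\le h(a)\qquad(\forall a\in Q).\tag{2.1}$$
The right-hand sides are arbitrary reals. A vector $a$ is *tight* at $x$ if $\langle a,x\rangle=h(a)$.

A vector $a$ *conforms* to $z$ if $a(v)z(v)>0$ whenever $a(v)\ne0$. System (2.1) is *greedy* if every $z\in\mathbb R^V$ can be written as $z=\sum\lambda_aa$, with $\lambda_a\ge0$ and $h(z)=\sum\lambda_ah(a)$, using only vectors $a\in Q$ that conform to $z$. This restates Assumption (A\*) of [9].

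The *lexicographically maximum solution* for a linear ordering $(v_1,\dots,v_n)$ of $V$ maximizes $x(v_1)$, then $x(v_2)$, and so on. It is the optimal solution for weights $w(v_1)\gg\dots\gg w(v_n)>0$.

### 2.2. Oracles

A *$W$-bounded oracle* for $P$ accepts only vectors $z\in\mathbb Z^V$ with $\|z\|_\infty\le W$. An *optimization oracle* returns an extreme point of $P$ maximizing $z$, with ties broken arbitrarily. An *evaluation oracle* returns only $h(z)$.

Our algorithms are deterministic. They know $n$, $\Delta$ and a weight vector $w\in\mathbb R^V$, but not the system (2.1). Except in Section 6 we count only oracle calls, and computation between calls is unrestricted.

### 2.3. Generic weights

**Lemma 2.1:** *Let $w\in\mathbb R^V$, let $M\ge\Delta$ be an integer, and put $K=(nM)^n$. There is $c\in\mathbb Z^V$ with $\|c\|_\infty\le n(nK)^n$ such that:*

1. *$c$ is not in the span of fewer than $n$ integer vectors of $[-M,M]^V$.*
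2. *Over every $\Delta$-polytope, $c$ has a unique maximizer $x^*$, and $x^*$ also maximizes $w$ and each $Kc+e_v$.*

(Proof) Consider all linear hyperplanes spanned by integer vectors of $[-M,M]^V$. Each has an integer normal with entries bounded by $K$. Choose a closed chamber $C$ of this arrangement containing $w$. It is a pointed cone generated by integer vectors with entries bounded by $(nK)^n$. Let $c$ be the sum of $n$ linearly independent generators. Then $c$ is interior to $C$, which gives 1. For each normal $u$ we have $|\langle u,c\rangle|\ge1$, and hence $Kc+e_v\in C$.

The normal cone of an extreme point of a $\Delta$-polytope is full-dimensional and generated by vectors of $A$. Its facets therefore lie in the arrangement. So $C$ lies in one such cone, which gives 2. □

## 3. Deep Points and Optimization with Small Weights

Fix an integer $N\ge1$. Let $Z$ be the set of averages of at most $N$ vectors of $A$, repetitions allowed. Every $z\in Z$ has $\|z\|_\infty\le\Delta$. After multiplication by its denominator, it can be given to an $N\Delta$-bounded oracle. Put
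$$\varepsilon=\frac1N\,(2N\Delta+1)^{-n/N}.$$

**Lemma 3.1:** *For every probability distribution $\mu$ on $A$ there is an average $z$ of at most $N$ points of its support such that $\mu(H)\ge\varepsilon$ for every closed halfspace $H$ containing $z$.*

(Proof) Suppose not. Let $a_1,\dots,a_N$ be independent samples from $\mu$. Put $S_j=a_1+\dots+a_j$ and $\pi_j=\max_s\Pr(S_j=s)$, with $\pi_0=1$.

Let $s$ attain $\pi_j$. By assumption $s/j$ lies in a closed halfspace $H$ with $\mu(H)<\varepsilon$. If $S_j=s$, then one of $a_1,\dots,a_j$ lies in $H$, because the complement of $H$ is convex. Hence
$$\pi_j\le j\sum_{a\in A\cap H}\mu(a)\Pr(S_{j-1}=s-a)<j\varepsilon\,\pi_{j-1}.$$
It follows that $\pi_N<N!\,\varepsilon^N\le(2N\Delta+1)^{-n}$. This is impossible, since $S_N$ takes at most $(2N\Delta+1)^n$ values. □

For the rest of this section, $P$ is a $\Delta$-polytope with an $N\Delta$-bounded optimization oracle. Define the *violation* of $x\in\mathbb R^V$ by
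$$\nu(x)=\max\{\langle a,x\rangle-h(a)\mid a\in A\}\ \ge0.$$

**Lemma 3.2:** *Given $x\in\mathbb R^V$, $O(\varepsilon^{-1}n\log2\Delta)$ calls suffice to find $z\in Z$, together with $h(z)$, such that $\langle z,x\rangle-h(z)\ge\nu(x)$.*

(Proof) Start with $X=A$. Apply Lemma 3.1 to the uniform distribution on $X$, and call the oracle at the resulting point $z$. Let $p$ be the answer. Delete from $X$ every $a$ with $\langle a,x-p\rangle\le\langle z,x-p\rangle$. Each deleted $a$ satisfies
$$\langle a,x\rangle-h(a)\le\langle a,x-p\rangle\le\langle z,x\rangle-h(z).$$
At least an $\varepsilon$-fraction of $X$ is deleted. Repeat until $X$ is empty, and return the best $z$ found. □

Take $c$ and $x^*$ from Lemma 2.1 with $M=N\Delta$. A *basis* is a set of $n$ linearly independent vectors of $Z$ whose conical hull contains $c$. By Carathéodory's theorem and Lemma 2.1, every subset of $Z$ whose conical hull contains $c$ includes a basis. In particular, LP duality gives a basis $B^*\subseteq A$ all of whose vectors are tight at $x^*$.

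Let $B$ be any basis and write $c=\sum_{z\in B}\lambda_zz$. All $\lambda_z$ are positive. Suppose that $\langle c,r\rangle\ge0$, and put $m=\max_{z\in B}\langle z,r\rangle$. Then $m\ge0$, and for each $z\in B$,
$$-m\sum_{z'\in B}\lambda_{z'}/\lambda_z\le\langle z,r\rangle\le m.$$
By Cramer's rule there is therefore a number $\Gamma\ge1$, independent of $B$ and $P$, with $\log\Gamma\le\mathrm{poly}(n,\log2N\Delta)$ and
$$\|r\|_1\le\Gamma\max_{z\in B}\langle z,r\rangle\qquad\text{whenever }\langle c,r\rangle\ge0.\tag{3.1}$$
Taking $B=B^*$, we obtain
$$\|x-x^*\|_1\le\Gamma\nu(x)\qquad\text{whenever }\langle c,x\rangle\ge\langle c,x^*\rangle.\tag{3.2}$$

**Lemma 3.3:** *Given $\hat x$ with $\langle c,\hat x\rangle\ge\langle c,x^*\rangle$, $\varepsilon^{-1}\mathrm{poly}(n,\log2N\Delta)$ calls suffice either to conclude that $\hat x=x^*$, or to find $\tilde x$ and $\delta>0$ with*
$$\|\tilde x-x^*\|_1\le\delta\le\frac{\|\hat x-x^*\|_1}{3\Gamma\Delta}.\tag{3.3}$$

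(Proof) Apply Lemma 3.2 to $\hat x$ and put $\sigma=\langle z,\hat x\rangle-h(z)$. By (3.2) and $h(z)\ge\langle z,x^*\rangle$,
$$\|\hat x-x^*\|_1/\Gamma\le\sigma\le\Delta\|\hat x-x^*\|_1.$$
If $\sigma=0$, then $\hat x=x^*$. Otherwise put $\delta=\sigma/(3\Gamma\Delta^2)$, which satisfies the second inequality of (3.3). For the analysis define
$$T=\{y\mid\|y-x^*\|_1\le\delta/(\Gamma\Delta),\ \langle c,y\rangle\ge\langle c,x^*\rangle\}.$$

Run the central-cut ellipsoid method [10], starting from the Euclidean ball with center $\hat x$ and radius $2\Gamma\sigma$. This ball contains $T$. At each center $y$ obtain $z$ from Lemma 3.2, and cut as follows.

1. If $\langle z,y\rangle-h(z)>\delta/\Gamma$, keep $\{y'\mid\langle z,y'\rangle\le\langle z,y\rangle\}$. This keeps all of $T$, since $\langle z,y'\rangle\le h(z)+\delta/\Gamma$ on $T$.
2. Otherwise $\nu(y)\le\delta/\Gamma$. Record $y$ and keep $\{y'\mid\langle c,y'\rangle\ge\langle c,y\rangle\}$.

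Each cut multiplies the volume by at most $e^{-1/(2n+2)}$. After $O(n^2\log(n\Gamma\Delta))$ cuts the ellipsoid has smaller volume than $T$. So a cut of the second kind has removed a point of $T$, and the center of that cut satisfies $\langle c,y\rangle>\langle c,x^*\rangle$. Let $\tilde x$ be the recorded center with the largest value of $c$. Then (3.2) gives $\|\tilde x-x^*\|_1\le\delta$. □

Repeating Lemma 3.3 would take a number of steps that depends on the right-hand sides. We avoid this by choosing $\hat x$ so that each application eliminates many candidates for $B^*$.

**Algorithm** Small_Weight_Procedure

**Input:** A weight vector $w\in\mathbb R^V$.

**Output:** An extreme point of $P$ maximizing $w$.

**Step 0:** Compute $c$ and $\Gamma$. Let $\mathcal B$ be the family of all bases contained in $A$.

**Step 1:** Let $\mu$ be the distribution of a uniformly chosen element of a uniformly chosen member of $\mathcal B$. Call $z\in Z$ *deep* if every closed halfspace containing $z$ has $\mu$-measure at least $\varepsilon/n$. Choose a basis $B$ consisting of deep points.

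**Step 2:** For each $z\in B$ obtain a maximizer $p_z$ from the oracle. Let $\hat x$ solve $\langle z,\hat x\rangle=\langle z,p_z\rangle$ $(z\in B)$.

**Step 3:** Apply Lemma 3.3. If $\hat x=x^*$, return $\hat x$. Otherwise obtain $\tilde x$ and $\delta$.

**Step 4:** Choose $z\in B$ such that the halfspace $H=\{a\mid\langle a,p_z-\tilde x\rangle\ge2\Delta\delta\}$ contains $z$. Delete every member of $\mathcal B$ that meets $H$, and go to Step 1.

**Theorem 3.4:** *For every $\Delta$-polytope and every $w\in\mathbb R^V$, Algorithm* Small_Weight_Procedure *returns an extreme point maximizing $w$. It makes at most*
$$(2N\Delta+1)^{2n/N}\,\mathrm{poly}(n,N,\log2\Delta)$$
*calls to the $N\Delta$-bounded optimization oracle.*

(Proof) We show that each step can be carried out and that $B^*$ stays in $\mathcal B$.

Suppose that in Step 1 the vector $c$ is not in the conical hull of the deep points. By the Farkas Lemma there is $g$ with $\langle g,c\rangle>0$ and $\langle g,z\rangle\le0$ for all deep $z$. Every basis has an element $a$ with $\langle g,a\rangle>0$, so such elements have $\mu$-measure at least $1/n$. Apply Lemma 3.1 to $\mu$ conditioned on these elements. We obtain a deep $z$ with $\langle g,z\rangle>0$, a contradiction. Hence $B$ exists.

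Write $c=\sum_{z\in B}\lambda_zz$. Then $\langle c,\hat x\rangle=\sum\lambda_zh(z)\ge\langle c,x^*\rangle$, so Lemma 3.3 applies. If we reach Step 4, then (3.1) and (3.3) give $z\in B$ with
$$\langle z,p_z-x^*\rangle=\langle z,\hat x-x^*\rangle\ge\|\hat x-x^*\|_1/\Gamma\ge3\Delta\delta.$$
Hence $\langle z,p_z-\tilde x\rangle\ge2\Delta\delta$, and the choice in Step 4 is possible.

Whichever $z$ is chosen, every $a\in A\cap H$ satisfies
$$h(a)-\langle a,x^*\rangle\ge\langle a,p_z-x^*\rangle\ge2\Delta\delta-\Delta\delta>0.$$
So no vector of $A\cap H$ is tight at $x^*$, and $B^*$ is not deleted.

Since $z$ is deep, $\mu(H)\ge\varepsilon/n$. Thus at least an $(\varepsilon/n)$-fraction of $\mathcal B$ is deleted. Initially $|\mathcal B|\le(2\Delta+1)^{n^2}$, so the algorithm stops within $O(\varepsilon^{-1}n^3\log2\Delta)$ rounds. Multiplying by the bound of Lemma 3.3 gives the stated number of calls. The output $x^*$ maximizes $w$ by Lemma 2.1. □

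Taking $N=n$ and $N=n\lceil\log_2(2\Delta+1)\rceil$ gives the following.

**Corollary 3.5:** *Any linear function can be maximized over any $1$-polytope with $\mathrm{poly}(n)$ calls to an $n$-bounded optimization oracle. For $\Delta$-polytopes, $\mathrm{poly}(n,\log2\Delta)$ calls with weights $O(n\Delta\log2\Delta)$ suffice.*

## 4. Greedy Systems That Need Large Weights

For $\Delta=1$, the examples below differ from a polymatroid by at most one inequality.

**Theorem 4.1:** *Let $N\ge1$ and $k=\lfloor(n-1)/(2N)\rfloor$. Suppose that an algorithm finds the lexicographically maximum solution of every polytope described by a greedy system (2.1) with $Q\subseteq A$. Then in the worst case it makes at least $2^k$ calls to an $N\Delta$-bounded optimization oracle.*

(Proof) We may assume $k\ge1$. Put $m=2N$ and $[t]=\{1,\dots,t\}$. We use variables $x_0$ and $x_{ji}$ $(j\in[k],\ i\in[m])$, and fix any remaining variables at zero. Write $y_{j1}=\Delta x_{j1}$ and $y_{ji}=x_{ji}$ for $i\ge2$. Put $f(t)=m+(m-1)+\dots+(m-t+1)$, and define $P$ by
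$$x\ge0,\qquad x_0\le1,\qquad \sum_{i\in S}y_{ji}\le f(|S|)\quad(j\in[k],\ S\subseteq[m]).$$
For $s\in[m]^k$ let $P_s$ be obtained by adding the inequality
$$x_0+\sum_{j\in[k]}\sum_{i\le s_j}y_{ji}\le\frac12+\sum_{j\in[k]}f(s_j).\tag{4.1}$$

We first check that these polytopes have greedy systems. Apart from $x\ge0$, all coefficient vectors are nonnegative. Let $Q$ consist of the vectors $-e_v$ and all vectors obtained from the nonnegative coefficient vectors by setting some entries to zero. Given $z$ with positive part $z^+$, we have $h(z)=h(z^+)$. LP duality gives a combination of nonnegative vectors of $Q$ with $\sum\lambda_aa\ge z^+$ and $\sum\lambda_ah(a)=h(z)$.

An excess in coordinate $v$ is removed by replacing a suitable fraction of each $a$ by its copy with $v$th entry zero. This does not increase the cost. After all excesses are removed, add multiples of the vectors $-e_v$, which cost nothing. We obtain the required conforming decomposition of $z$.

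Order the variables as $x_{11},x_{12},\dots,x_{km},x_0$. The lexicographically maximum solutions of $P$ and $P_s$ both have $y_{ji}=m-i+1$. The first has $x_0=1$ and the second has $x_0=1/2$. So the algorithm must distinguish $P$ from every $P_s$.

We answer a query $z$ for $P$ by Edmonds' greedy algorithm. Set $x_0=1$ if $z_0>0$, and $x_0=0$ otherwise. In block $j$ the weights of the variables $y_{ji}$ are $\omega_1=z_{j1}/\Delta\le N$ and the integers $\omega_i=z_{ji}$ $(i\ge2)$. Take the indices of positive weight in decreasing order of weight, preferring the larger index in a tie. Give them the values $m,m-1,\dots$, and give the other indices the value zero.

Call $t$ *full* in block $j$ if $\sum_{i\le t}y_{ji}=f(t)$. In that case $[t]$ consists of the first $t$ indices taken. So $\alpha_t=\min_{i\le t}\omega_i$ is positive, and by the tie rule $\omega_i<\alpha_t$ for all $i>t$. If $t<t'$ are both full, then
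$$0<\alpha_{t'}<\alpha_t\le\omega_1\le N,$$
and $\alpha_{t'}$ is an integer because it is not attained at index $1$. Hence each block has at most $N$ full indices.

Since $y$ is integral, the answer violates (4.1) only if $s_j$ is full in block $j$ for every $j$. This happens for at most $N^k$ of the $(2N)^k$ sequences $s$. After fewer than $2^k$ calls there is an $s$ for which all answers lie in $P_s$. As $P_s\subseteq P$, they are also optimal extreme points of $P_s$. The algorithm has not distinguished $P$ from $P_s$. □

Theorems 3.4 and 4.1 with $\Delta=1$ give the two bounds in the abstract. In particular, for greedy $\{0,\pm1\}$-systems, any method that only queries signed sets needs $2^{\lfloor(n-1)/2\rfloor}$ calls to find a lexicographically maximum solution.

## 5. Evaluations of the Support Function and Subdifferentials

The greedy algorithm uses only values of $h$. We now show that values suffice for all $\Delta$-polytopes, at the price of a larger polynomial bound on the weights.

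We use two facts about ellipsoids [10, Chapter 3].

- The smallest-volume ellipsoid containing a $k$-dimensional polytope lies inside the polytope after shrinking by the factor $k$ about its center.
- For a unit vector $e\in\mathbb R^k$, the part of the unit ball with $\langle e,y\rangle\le1/(2k)$ lies in an ellipsoid whose volume is at most $1-\Omega(1/k)$ times that of the ball.

The next proof adapts the pyramid construction of [14] to a grid.

**Lemma 5.1:** *Let $g:\mathbb R^d\to\mathbb R$ be convex, let $R\ge1$ be an integer, and put $D=10^5d^7$. With $\mathrm{poly}(d,\log2R)$ evaluations of $g$ on $[-R,R]^d\cap\frac1D\mathbb Z^d$, we can find a point whose value is at most the minimum of $g$ over $[-R,R]^d\cap\mathbb Z^d$.*

(Proof) Start with $X=[-R,R]^d\cap\mathbb Z^d$. We delete from $X$ only points that are no better than some evaluated point. When one point remains, we evaluate it and return the best point seen.

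Suppose that $X$ has dimension $k\ge1$. Choose coordinates in its affine hull so that the smallest-volume ellipsoid containing $X$ is the unit ball about $0$. Norms below are Euclidean norms in these coordinates. Put $\tau=1/(16d^2)$ and $\eta=\tau^3/12$.

A point of norm at most $1/d$ is a convex combination of at most $k+1$ points of $X$. Round the coefficients to multiples of $1/D$, keeping their sum equal to one. This gives an admissible evaluation point within distance $2d/D\le\eta$. We call it a *rounding* of the given point.

Evaluate roundings of the $2k$ points at distance $1/(8d)$ from $0$ on the coordinate axes. Their convex hull contains the ball of radius $\tau$ about $0$. Let $z$ be one of largest value, so that $\tau\le\|z\|\le1/(4d)$.

Now choose an orthonormal basis $u_1,\dots,u_{k-1}$ of $z^\perp$, and evaluate roundings of
$$(1-\tau^2)z+\tau\|z\|u\qquad(u\in\{0,\pm u_1,\dots,\pm u_{k-1}\}).\tag{5.1}$$
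Each rounding has norm at most
$$(1-\tau^2/3)\|z\|+\eta\le(1-\tau^2/4)\|z\|.$$
If one has a larger value than $z$, it replaces $z$ and we repeat. By convexity, the new $z$ is outside the ball of radius $\tau$. Hence the repetition stops within $O(\tau^{-2}\log2d)$ steps.

Put $e=z/\|z\|$ for the final $z$. We claim that every $y\in X$ with $\langle e,y\rangle>1/(2d)$ has $g(y)\ge g(z)$. Take a subgradient at $z$ of the restriction of $g$ to the affine hull of $X$. If it is zero, the claim is clear. Otherwise scale it to a unit vector $p$. No rounding of (5.1) has a larger value than $z$, and $\eta\le\tau^2\|z\|/12$. Therefore
$$\langle p,u\rangle\le\tau\bigl(\langle p,e\rangle+1/12\bigr)$$
for each $u$ in (5.1). Thus $\langle p,e\rangle\ge-1/12$, and the component of $p$ orthogonal to $e$ has norm at most $2\tau\sqrt d\le1/(8d)$. It follows that $\|p-e\|\le1/(4d)$. Consequently
$$\langle p,y-z\rangle\ge\langle e,y\rangle-1/(4d)-\|z\|>0,$$
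which proves the claim.

Delete these points $y$. Either the dimension of $X$ drops, or the volume of its smallest enclosing ellipsoid shrinks by a factor $1-\Omega(1/d)$. In the original coordinates this $k$-dimensional volume is at most $(2R\sqrt d)^k$. It is at least $1/k!$, since the ellipsoid contains a lattice simplex. So there are $\mathrm{poly}(d,\log2R)$ rounds. □

**Theorem 5.2:** *For every $\Delta$-polytope and every $w\in\mathbb R^V$, an extreme point maximizing $w$ can be found with $\mathrm{poly}(n,\log2\Delta)$ calls to a $W$-bounded evaluation oracle, where $W=\Delta\cdot\mathrm{poly}(n,\log2\Delta)$.*

(Proof) Apply Lemma 2.1 with $M=\Delta$. Then $x^*(v)=h(Kc+e_v)-Kh(c)$. So it suffices to compute $h(b)$ for $n+1$ integer vectors $b$ with $\|b\|_\infty<2^\ell$, where $\ell=\mathrm{poly}(n,\log2\Delta)$.

For $y=(y_1,\dots,y_\ell)\in\mathbb R^{n\ell}$ put
$$u_0=b,\qquad u_j=\lfloor b/2^j\rfloor+y_j\quad(1\le j\le\ell),\qquad u_{\ell+1}=0.$$
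Define $z_j=u_j-2u_{j+1}$ and the convex function
$$g(y)=\sum_{j=0}^{\ell}2^jh(z_j).$$
Since $\sum_j2^jz_j=b$, we have $g(y)\ge h(b)$ for all $y$.

Write $b=\sum\lambda_aa$ with $\lambda_a\ge0$, using at most $n$ vectors of $A$ that are tight at a maximizer $x$ of $b$. Choose $y$ so that $u_j=\sum\lfloor\lambda_a/2^j\rfloor a$ for $1\le j\le\ell$. This $y$ is integral, and $\|y\|_\infty\le R:=n\Delta+1$. Each $z_j$ is a nonnegative combination of the same tight vectors. Hence $h(z_j)=\langle z_j,x\rangle$ and $g(y)=h(b)$.

Lemma 5.1 with $d=n\ell$ therefore finds the value $h(b)$. At each point where it evaluates $g$, the vectors $Dz_j$ are integral with entries bounded by $D(3R+1)$. So one evaluation of $g$ takes $\ell+1$ oracle calls with weights of the stated size. □

Let $f:\mathbb Z^V\to\mathbb R\cup\{+\infty\}$ have lower convex envelope $\bar f$. Recall that $f$ is *integrally convex* [7] if each finite value $\bar f(y)$ is attained by a convex combination of integer points $u$ with $\|u-y\|_\infty<1$. The subdifferential at $x\in\operatorname{dom}f$ is then [9, 13]
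$$\partial f(x)=\{p\mid\langle a,p\rangle\le f(x+a)-f(x)\ \ (\forall a\in\{0,\pm1\}^V)\}.$$

**Corollary 5.3:** *Let $f$ be integrally convex, and suppose that $\partial f(x)$ is nonempty and bounded. Then any linear function can be maximized over $\partial f(x)$ with $\mathrm{poly}(n)$ evaluations of $\bar f$, all at rational points of $x+[-1,1]^V$ with denominators at most $\mathrm{poly}(n)$.*

(Proof) The support function $h$ of $\partial f(x)$ is the directional derivative of $\bar f$ at $x$. Let $z\ne0$, and apply integral convexity at $x+tz$ for small $t>0$. We obtain
$$z=\sum\lambda_aa,\qquad h(z)=\sum\lambda_a\bigl(f(x+a)-f(x)\bigr),$$
where $\lambda_a\ge0$ and the nonzero $\{0,\pm1\}$-vectors $a$ conform to $z$. Hence $\sum\lambda_a\le\|z\|_1$. So for $t=1/\|z\|_1$, the point $x+tz$ is a convex combination of $x$ and the points $x+a$. This gives $\bar f(x+tz)\le f(x)+th(z)$, and the reverse inequality holds by convexity. Thus $\bar f(x+tz)$ and $f(x)$ determine $h(z)$. Apply Theorem 5.2 with $\Delta=1$. □

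When $f$ is integer-valued, this applies in particular to the integral, lexicographically optimal subgradients of [9].

## 6. Running Time and Short Lattice Vectors

There is a reason why the preceding theorems count only oracle calls. For a lattice $\Lambda$ of rank $r$, let $\lambda(\Lambda)$ be the least $\lambda$ such that $\Lambda$ has $r$ linearly independent vectors of Euclidean length at most $\lambda$. No polynomial-time algorithm is known that finds such vectors within a polynomial factor. The presumed hardness of this problem is a standard assumption in cryptography [1].

**Theorem 6.1:** *Suppose that an algorithm maximizes any integral weight vector over any rational $1$-polytope using a $q(n)$-bounded optimization oracle, where $q$ is a polynomial. Suppose that its running time is polynomial in $n$ and in a given bound on the encoding lengths of the weight vector and the extreme points. Then, given a basis of an integer lattice $\Lambda$ of rank $r$ with encoding length $\varphi$, one can find in polynomial time $r$ linearly independent vectors of $\Lambda$ of length at most $\varphi^{O(1)}\lambda(\Lambda)$.*

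(Proof) We first extend the algorithm to $\Delta$-polytopes. Let $\ell$ be the number of binary digits of $\Delta$. Replace each variable $\xi$ by two copies of each of $\xi,2\xi,\dots,2^{\ell-1}\xi$, linked by $\{0,\pm1\}$-equations. By binary expansion of the coefficients, a $\Delta$-polytope becomes a $1$-polytope in $2n\ell$ variables. A query for the latter is a query for the former with entries bounded by $W=4q(2n\ell)\Delta$.

Next we find one short vector. Let $G\in\mathbb Z^{m\times r}$ be the basis matrix, and let $t_1,\dots,t_r\in\mathbb Z^r$ be linearly independent with $\|Gt_i\|_2\le\lambda(\Lambda)$. The $t_i$ are unknown, but they have polynomial encoding length. After multiplying $G$ by a sufficiently large integer of polynomial length, we may assume that every $t=\sum\beta_it_i$ satisfies
$$\|t\|_\infty\le\|Gt\|_2,\qquad 2\|\beta\|_1\le\|Gt\|_1.$$
We try polynomially many powers of two as $\Delta$, stopping each run at the time bound. One of them satisfies $\lambda(\Lambda)+1\le\Delta\le4\lambda(\Lambda)$. For this value, the following are $\Delta$-polytopes in $\mathbb R^m\times\mathbb R^r$:
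$$P_0=\{(x,y)\mid\|x\|_\infty\le1,\ \langle t_i,y+G^\top x\rangle=0\ \ (\forall i)\},$$
$$P_1=\{(x,y)\mid\|x\|_\infty+|\langle t_i,y+G^\top x\rangle|\le1\ \ (\forall i)\}.$$
Their support functions at $(p,t)$ are $\|p-Gt\|_1$ and $\max\{\|p-Gt\|_1,\|\beta\|_1\}$, respectively. Their extreme points have polynomial encoding length, and each extreme point of $P_0$ is an extreme point of $P_1$. We can simulate an oracle for $P_0$ without knowing the $t_i$, because its equations just say $y=-G^\top x$.

Run the algorithm on $P_0$ with weight vector $(Ge_1,e_1)$. The optimal value is zero on $P_0$ and positive on $P_1$, so no output is correct for both. Hence some answer is invalid for $P_1$. The corresponding query $(p,t)$ satisfies
$$\|p-Gt\|_1<\|\beta\|_1\le\|Gt\|_1/2.$$
Thus $t\ne0$, and $\|Gt\|_2\le2\|p\|_1\le2mW\le\varphi^{O(1)}\lambda(\Lambda)$. The shortest nonzero $Gt$ arising from any query obeys this bound.

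Finally, suppose that fewer than $r$ independent vectors have been found. Apply the same procedure to the projection of $\Lambda$ orthogonal to them, scaled to be integral. Projection does not increase $\lambda$. If a nonzero projection of an original basis vector is shorter than the result, use it instead. Lift the chosen vector to $\Lambda$, and reduce its Gram–Schmidt coefficients to $[-1/2,1/2]$ using the earlier vectors.

All vectors so obtained have length at most $\sqrt r$ times that of the longest original basis vector, so the encoding lengths stay polynomial in $\varphi$. Their Gram–Schmidt lengths are at most $\varphi^{O(1)}\lambda(\Lambda)$. The same bound, multiplied by $\sqrt r$, holds for the vectors themselves. □

## 7. Concluding Remarks

Measured in oracle calls, the reduction of arbitrary weights to small ones needs only small coefficients (Theorems 3.4 and 5.2). The weights must grow almost linearly with the dimension, however, even for greedy systems and lexicographic objectives (Theorem 4.1).

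Three questions remain open.

1. For $\Delta=1$, the least weight bound that permits polynomially many calls to an optimization oracle lies between $\Omega(n/\log n)$ and $O(n)$. Which order is correct?
2. Does an evaluation oracle need larger weights than an optimization oracle? We have not optimized the polynomial in Theorem 5.2.
3. Can polynomial weights and polynomial running time be achieved together for greedy $\{0,\pm1\}$-systems? The proof of Theorem 6.1 does not produce greedy systems, so it does not exclude this.
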